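# Resistance Sparsifiers with Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study resistance sparsification *with slack*, where effective resistances must be preserved within $1\pm\varepsilon$ for all but a $\delta$ fraction of the vertex pairs. We show that every connected weighted graph is approximated in this sense by a *core* of $O(1/(\delta\varepsilon^2))$ vertices, to which all other vertices are attached as leaves. This bound depends neither on the number $n$ of vertices nor on the weights, and it is tight up to a factor $O(\log^2(1/\varepsilon))$. It yields an approximating graph, not necessarily a subgraph, with $n+O(1/(\delta\varepsilon^4))$ edges.

If each vertex may carry an additive offset of either sign, then a reweighted subgraph with $O\big((n+1/(\delta\varepsilon^2))\log(2/\delta)\big)$ edges suffices. Without offsets, subgraphs can require $\Omega(n/\varepsilon)$ edges when $\delta$ is a small constant times $\varepsilon^2$.

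## 1 Introduction

In graph sparsification, the price of accuracy is usually paid at every vertex. A spectral sparsifier with error $\varepsilon$ has $O(n/\varepsilon^2)$ edges [BSS12], and dimension reduction stores the effective resistances in $O(\varepsilon^{-2}\log n)$ coordinates per vertex [SS11]. Dinitz, Krauthgamer and Wagner [DKW15] asked whether the factor $1/\varepsilon^2$ is needed when only resistances are to be preserved. They conjectured that $\tilde O(n/\varepsilon)$ edges suffice, and this was confirmed in [CGP+18]. Some product of $n$ and a power of $1/\varepsilon$ is unavoidable, even if the sparsifier need not be a subgraph [KK21].

These bounds concern the worst pair of vertices. The example that motivated [DKW15], a sparse regular expander standing in for the complete graph, suggests that typical pairs behave differently. In a random 3-regular graph, almost all resistances are equal up to a factor $1+o(1)$. After rescaling, $3n/2$ edges therefore reproduce almost all resistances of the complete graph to any fixed accuracy.

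**Question 1.1.** If 1% of the pairs may be ignored, can the resistances of every graph be approximated using $O(n)+\mathrm{poly}(1/\varepsilon)$ edges?

The sparsifiers of [DKW15] rest on a theorem of von Luxburg, Radl and Hein [vLRH14]: in an expander with large and comparable degrees, $R(u,v)\approx 1/d_u+1/d_v$. Such a graph looks electrically like a star, that is, a single point with $n$ leaves attached. A path does not look like a star, but it is well approximated by leaves attached to a few evenly spaced points. This suggests a structural version of the question.

**Question 1.2.** As far as most resistances are concerned, is every graph a network of $\mathrm{poly}(1/\varepsilon)$ vertices with leaves attached?

We answer both questions positively, and show that the right exponent in Question 1.2 is $2$.

### 1.1 Results and Techniques

Input graphs $G(V,E,w)$ are undirected and connected, with arbitrary positive weights, and $n=|V|$. "Efficiently" means with an expected polynomial number of arithmetic operations.

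**Definition 1.3 (Effective Resistance).** If $L$ is the Laplacian of $G$ and $L^+$ is its pseudo-inverse, then $R_G(u,v)=(e_u-e_v)^TL^+(e_u-e_v)$.

**Definition 1.4 (Approximation with Slack).** Let $\hat R:V\times V\to\mathbb R$. An ordered pair $u\ne v$ is *bad* if $|\hat R(u,v)-R_G(u,v)|>\varepsilon R_G(u,v)$, and *good* otherwise. We call $\hat R$ an *$(\varepsilon,\delta)$-approximation* of $R_G$ if at most $\delta n^2$ pairs are bad.

Our main result can be read as a regularity lemma for effective resistances, with polynomially many parts.

**Theorem 1.5.** For every graph $G$ and all $\varepsilon,\delta\in(0,1)$, there are a set $K\subseteq V$ of size $O(1/(\delta\varepsilon^2))$, a map $\pi:V\to K$ that fixes $K$, and lengths $\ell_u\ge0$ that vanish on $K$, such that
$$\hat R(u,v)=\ell_u+R_G(\pi(u),\pi(v))+\ell_v$$
is an $(\varepsilon,\delta)$-approximation of $R_G$. They can be found efficiently and deterministically.

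Because the lengths are nonnegative, they can be realized by resistors. This answers Question 1.1.

**Corollary 1.6.** For every graph $G$ and all $\varepsilon,\delta\in(0,1)$, one can efficiently find a weighted graph $H$ on $V$, not necessarily a subgraph of $G$, with $n+O(1/(\delta\varepsilon^4))$ edges, such that $R_H$ is an $(\varepsilon,\delta)$-approximation of $R_G$.

For example, $n+o(n)$ edges give relative error $n^{-1/5}$ on 99% of the pairs. If we replace the lengths by *offsets* of either sign, then the number of edges also becomes quadratic in $1/\varepsilon$, and the edges can be taken from $G$.

**Theorem 1.7.** For every graph $G$ and all $\varepsilon,\delta\in(0,1)$, one can efficiently find $(\varepsilon,\delta)$-approximations of $R_G$ of each of the following forms, where the $c_u$ are real numbers.

1. $c_u+R_M(\varphi(u),\varphi(v))+c_v$, where $M$ is a reweighted minor of $G$ with $O(\log(2/\delta)/(\delta\varepsilon^2))$ edges, and $\varphi:V\to V(M)$ is a map (not necessarily the contraction map).
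2. $c_u+R_H(u,v)+c_v$, where $H$ is a reweighted subgraph of $G$ with $O\big((n+1/(\delta\varepsilon^2))\log(2/\delta)\big)$ edges.

Thus a subgraph with $O(n)$ edges, together with one number per vertex, gives 99% of the resistances with relative error $O(1/\sqrt n)$.

We complement these results with two lower bounds. The first shows that Theorem 1.5 and Theorem 1.7(1) are optimal up to logarithmic factors, even if the core is replaced by an arbitrary table.

**Theorem 1.8.** There is $c_0>0$ such that for all $\varepsilon,\delta\in(0,c_0)$, some weighted graph $G$ has the following property. Every $(\varepsilon,\delta)$-approximation of $R_G$ of the form $c_u+D(\pi(u),\pi(v))+c_v$, with $\pi:V\to[N]$ and arbitrary real $c_u$ and $D$, has $N\ge c_0/(\delta\varepsilon^2\log^2(1/\varepsilon))$.

The second shows that for small $\delta$, one cannot require a subgraph in Corollary 1.6, nor drop the offsets in Theorem 1.7(2).

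**Theorem 1.9.** There is $c_0>0$ such that for every $\varepsilon\in(0,c_0)$ there are arbitrarily large weighted graphs $G$ with the following property. Every reweighted subgraph $H$ for which $R_H$ is an $(\varepsilon,c_0\varepsilon^2)$-approximation of $R_G$ has at least $c_0n/\varepsilon$ edges.

We do not determine the best exponent of $1/\varepsilon$ in Corollary 1.6. We also leave open whether subgraphs without offsets can achieve $O(n)+\mathrm{poly}(1/\varepsilon)$ edges when $\delta$ is a constant.

Effective resistance is a squared Euclidean metric, but this alone cannot explain Theorem 1.5. The Hamming metric is squared Euclidean too, and it can require $2^{\Omega(1/\varepsilon^2)}$ parts (Proposition A.1). We use in addition that the edge vectors of the resistance embedding are in isotropic position. Consequently, if distances are measured through a positive semidefinite matrix $\Lambda$, the whole embedding has energy at most $\operatorname{tr}\Lambda$. Each point of a suitably separated set uses up $\Omega(\varepsilon^2)$ of this energy, so such sets are small.

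It is natural to let $\Lambda$ measure how different two vertices look from a random third vertex, and to take $K$ to be a net. This allows us to replace *one* endpoint of a random pair by its representative. It does not allow us to replace the second, because a representative is no longer a random vertex. We resolve this by enlarging $\Lambda$ while the net is being built. The order of construction also makes the lengths nonnegative.

### 1.2 Related Work

For all pairs, Jambulapati and Sidford [JS18] gave resistance sketches of size $\tilde O(n/\varepsilon)$, and Chu et al. [CGP+18] gave subgraphs of that size. Lau, Wang and Zhou [LWZ24] obtained $O(\varepsilon^{-1}n\log^{3.5}n)$ edges for unweighted graphs. Kalman and Krauthgamer [KK21] proved that $\Omega(n/\sqrt\varepsilon)$ edges can be necessary for $\varepsilon>1/n$, even for arbitrary graphs on $V$. Hence Corollary 1.6 is false without slack. Conversely, for $\varepsilon>1/n$ one can apply Theorem 1.7 with $\delta=1/(\varepsilon n)$ and store the bad pairs explicitly. This recovers an all-pairs sketch of $\tilde O(n/\varepsilon)$ numbers.

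Slack was introduced for metric embeddings by Kleinberg, Slivkins and Wexler [KSW04]. Chan, Dinitz and Gupta [CDG06] constructed spanners with slack $\delta$, linear size and stretch $O(\log(1/\delta))$. We use their density nets. Cutting an embedding into disjointly supported test functions is a familiar device in spectral graph theory; see Lee, Oveis Gharan and Trevisan [LOT14].

The work closest to Theorem 1.7 is that of Li and Schild [LS18], who preserve the resistances among $k$ terminals by a reweighted minor with $O(\varepsilon^{-2}k\log k)$ edges. The random process in Section 3, which deletes, contracts and reweights edges while preserving $L^+$ in expectation, is essentially theirs. Bravo-Hermsdorff and Gunderson [BG19] proposed a similar process that chooses edges by their Frobenius error. We combine the two selection rules, and show that the only large errors are additive in the endpoints. In our setting all $n$ vertices are terminals.

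## 2 A Small Core for Every Graph

We prove Theorem 1.5 in stages. Section 2.1 chooses a few landmarks, which determine the scale at which each vertex has to be located. Section 2.2 bounds the size of separated sets. Section 2.3 constructs the core, and Section 2.4 bounds the error.

**Notation and terminology.** We write $R=R_G$ and $\pi u=\pi(u)$. The *energy* of $f:V\to\mathbb R$ is $\mathcal E(f)=f^TLf=\sum_{ab\in E}w_{ab}(f(a)-f(b))^2$. For $\Lambda\succeq0$, let $\|x\|_\Lambda=(x^T\Lambda x)^{1/2}$. We use two standard facts [LP16]. First, $R$ is a metric. Second, for every $K\subseteq V$ there is a weighted graph on $K$, the *Schur complement*, whose resistances agree with $R$ on $K$.

### 2.1 Landmarks

The following is the density net of [CDG06]. Its short proof is in the appendix.

**Lemma 2.1.** One can efficiently and deterministically find a nonempty $S\subseteq V$ with $|S|\le1/\delta$ such that for every $u$, all but at most $\delta n$ vertices $v$ satisfy $\min_{s\in S}R(u,s)\le2R(u,v)$.

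Fix $s_0\in S$ and put $x_u=(L^+)^{1/2}(e_u-e_{s_0})$. We work in the space $\mathbf 1^\perp$, with identity $I$. Then $R(u,v)=\|x_u-x_v\|^2$, and
$$\sum_{ab\in E}w_{ab}(x_a-x_b)(x_a-x_b)^T=I.\tag{1}$$
Let $P$ be the orthogonal projection onto $U=\operatorname{span}\{x_s:s\in S\}$, and define
$$y_u=x_u-Px_u,\qquad \rho_u=\|y_u\|^2.$$
For all $u,v$, equal or not,
$$R(u,v)=\|P(x_u-x_v)\|^2+\rho_u+\rho_v-2\langle y_u,y_v\rangle.\tag{2}$$

Suppose $f$ vanishes on $S$. Then $f(u)=\langle L^{1/2}f,x_u\rangle$ for every $u$, so $L^{1/2}f\perp U$. Therefore
$$f(u)^2=\langle L^{1/2}f,y_u\rangle^2\le\rho_u\,\mathcal E(f).\tag{3}$$
In particular, $\rho_u>0$ exactly when $u\notin S$.

Call a pair $(u,v)$ *distant* if $\rho_u,\rho_v\le2R(u,v)$. Since $\rho_u\le\min_{s\in S}R(u,s)$, all but $2\delta n^2$ ordered pairs are distant.

### 2.2 A Packing Bound

**Lemma 2.2.** Let $\Lambda\succeq0$ and $Z\subseteq V\setminus S$. Suppose that $\|x_z-x_{z'}\|_\Lambda\ge\varepsilon\sqrt{\rho_z}$ for all $z\in Z$ and all $z'\in(Z\cup S)\setminus\{z\}$. Then $|Z|\le4\operatorname{tr}\Lambda/\varepsilon^2$.

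*Proof.* For $z\in Z$, let $r_z=\varepsilon\sqrt{\rho_z}/2$ and
$$f_z(a)=\max\{0,\ r_z-\|x_a-x_z\|_\Lambda\}.$$
This function vanishes on $S$ and equals $r_z$ at $z$. By (3), $\mathcal E(f_z)\ge\varepsilon^2/4$.

Distinct $z,z'\in Z$ satisfy $\|x_z-x_{z'}\|_\Lambda\ge r_z+r_{z'}$, so the functions have disjoint supports. We claim that for all $a,b\in V$,
$$\sum_{z\in Z}(f_z(a)-f_z(b))^2\le\|x_a-x_b\|_\Lambda^2.$$
If at most one term is nonzero, this is the triangle inequality. Otherwise there are $z\ne z'$ with $f_z(a)>0$ and $f_{z'}(b)>0$, and the sum equals $f_z(a)^2+f_{z'}(b)^2$. The claim then follows from
$$f_z(a)+f_{z'}(b)\le\|x_z-x_{z'}\|_\Lambda-\|x_a-x_z\|_\Lambda-\|x_b-x_{z'}\|_\Lambda\le\|x_a-x_b\|_\Lambda.$$
Summing the claim over the edges and using (1),
$$\frac{\varepsilon^2}{4}|Z|\le\sum_{z\in Z}\mathcal E(f_z)\le\sum_{ab\in E}w_{ab}\|x_a-x_b\|_\Lambda^2=\operatorname{tr}\Lambda.\qquad\square$$

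### 2.3 Constructing the Core

Start with $K=S$, with $\pi s=s$ for $s\in S$, and with
$$\Lambda=P+\frac1{\delta n}\sum_{v\notin S}\frac{y_vy_v^T}{\rho_v}.$$
Scan the vertices $u\notin S$ in nondecreasing order of $\rho_u$. For each one:

1. If some $z\in K$ satisfies $\|x_u-x_z\|_\Lambda^2\le\varepsilon^2\rho_u$, set $\pi u=z$. Otherwise add $u$ to $K$ and set $\pi u=u$.
2. Add $y_{\pi u}y_{\pi u}^T/(\delta n\rho_u)$ to $\Lambda$.

Finally, set $\ell_u=\rho_u-\rho_{\pi u}$. The scanning order ensures that $\rho_{\pi u}\le\rho_u$, so $\ell_u\ge0$. Every test can be computed from the inner products $\langle x_u,x_v\rangle$, and hence from $L^+$.

**Lemma 2.3.** The final core satisfies $|K|\le13/(\delta\varepsilon^2)$.

*Proof.* Initially $\operatorname{tr}\Lambda\le2/\delta$. Each update adds at most $1/(\delta n)$, so the final trace is at most $3/\delta$.

Consider the moment when $z$ joins $K$. Every $z'$ already in $K$ satisfies
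$$\|x_z-x_{z'}\|_\Lambda>\varepsilon\sqrt{\rho_z}\ge\varepsilon\sqrt{\rho_{z'}}.$$
We only ever add positive semidefinite matrices to $\Lambda$, so these inequalities also hold for the final $\Lambda$. Lemma 2.2 gives $|K\setminus S|\le12/(\delta\varepsilon^2)$. $\square$

**Lemma 2.4.** Every vertex satisfies $\|P(x_u-x_{\pi u})\|\le\varepsilon\sqrt{\rho_u}$. Moreover, all but $4\delta n^2$ ordered pairs $u\ne v$ satisfy
$$|\langle y_u,y_v\rangle-\langle y_{\pi u},y_{\pi v}\rangle|\le2\varepsilon\sqrt{\rho_u\rho_v}.\tag{4}$$

*Proof.* Let $d_u=x_u-x_{\pi u}$. In either case of Step 1 we have $\|d_u\|_\Lambda^2\le\varepsilon^2\rho_u$, for the matrix $\Lambda$ in use when $u$ is scanned. The first statement follows because $\Lambda\succeq P$ (and $d_u=0$ for $u\in S$).

If $u$ or $v$ lies in $S$, both inner products in (4) vanish. Otherwise, name the vertices so that $u$ is scanned before $v$. The vectors $y$ are orthogonal to $U$, so
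$$\langle y_u,y_v\rangle-\langle y_{\pi u},y_{\pi v}\rangle=\langle d_u,y_v\rangle+\langle y_{\pi u},d_v\rangle.$$
The initial value of $\Lambda$ controls the first term, and the updates control the second. Namely, for each fixed $u$ and each fixed $v$ respectively,
$$\sum_{v\notin S}\frac{\langle d_u,y_v\rangle^2}{\rho_u\rho_v}\le\varepsilon^2\delta n,
\qquad
\sum_{u\text{ scanned before }v}\frac{\langle y_{\pi u},d_v\rangle^2}{\rho_u\rho_v}\le\varepsilon^2\delta n.$$
Thus each term exceeds $\varepsilon\sqrt{\rho_u\rho_v}$ in absolute value for at most $\delta n^2$ unordered pairs. $\square$

### 2.4 Completing the Proof of Theorem 1.5

Let $(u,v)$ be a distant pair that satisfies (4). This excludes at most $6\delta n^2$ pairs. Apply (2) to $(u,v)$ and to $(\pi u,\pi v)$. The lengths cancel the $\rho$ terms exactly, leaving
$$\hat R(u,v)-R(u,v)=\Big(\|P(x_{\pi u}-x_{\pi v})\|^2-\|P(x_u-x_v)\|^2\Big)+2\Big(\langle y_u,y_v\rangle-\langle y_{\pi u},y_{\pi v}\rangle\Big).$$
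Write $r=R(u,v)$. The vector $P(x_u-x_v)$ has norm at most $\sqrt r$. By Lemma 2.4, it is within $2\varepsilon\sqrt{2r}\le3\varepsilon\sqrt r$ of $P(x_{\pi u}-x_{\pi v})$. So the first summand is at most $(6\varepsilon+9\varepsilon^2)r\le15\varepsilon r$ in absolute value. By (4), the second is at most $8\varepsilon r$.

Hence $\hat R$ is a $(23\varepsilon,6\delta)$-approximation. Rescaling $\varepsilon$ and $\delta$ and using Lemma 2.3 proves the theorem. $\square$

### 2.5 Proof of Corollary 1.6

By [BSS12], every weighted graph on $N$ vertices has an efficiently computable reweighted subgraph with $O(N/\varepsilon^2)$ edges that preserves its Laplacian quadratic form within $1\pm\varepsilon$. Such a subgraph preserves resistances within $1\pm O(\varepsilon)$, where we may assume $\varepsilon\le1/2$. Apply this to the Schur complement on $K$.

Then attach every $u\notin K$ to $\pi u$ by an edge of resistance $\ell_u$, using a sufficiently small positive resistance if $\ell_u=0$. All three summands of $\hat R(u,v)$ are nonnegative, so on every good pair the resulting graph has resistance $(1\pm O(\varepsilon))R(u,v)$. Rescale $\varepsilon$. $\square$

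Any resistance sparsifier of the core can be used in this proof. One of size $\tilde O(|K|/\varepsilon)$, as in [CGP+18], lowers the exponent from $4$ to $3$ up to logarithmic factors. We chose [BSS12] because its bound holds for arbitrary weights.

## 3 Sparsification with Offsets

We keep the notation of Section 2.1. Both parts of Theorem 1.7 follow from the next statement.

**Proposition 3.1.** Let $S\subseteq K\subseteq V$, and let $\pi:V\to K$ satisfy $\rho_{\pi u}\le\rho_u$ for all $u$. One can efficiently find a reweighted minor $M$ of $G$ with $O\big((|K|+1/(\delta\varepsilon^2))\log(2/\delta)\big)$ edges, and real numbers $(b_z)_{z\in K}$, such that all but $17\delta n^2$ ordered pairs $(u,v)$ satisfy
$$\big|b_{\pi u}+R_M(\pi u,\pi v)+b_{\pi v}-R(\pi u,\pi v)\big|\le2\varepsilon R(\pi u,\pi v)+2\varepsilon\sqrt{\rho_u\rho_v}.$$
Here a vertex of $G$ is identified with its image in $M$.

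We use Freedman's inequality [Fre75] in the following form. Let a martingale have increments bounded by $B$ in absolute value. The probability that at some time it has moved by at least $1$, while its conditional variances up to that time sum to at most $\sigma^2$, is at most $2\exp(-1/(2\sigma^2+2B/3))$.

### 3.1 The Process

Let $M$ be a connected reweighted minor of $G$, with parallel edges kept and loops discarded. Let $\Phi$ be the matrix that sends $e_u$ to the basis vector of the image of $u$ in $M$. For an edge $e$ of $M$, let $\chi_e$ be its signed incidence vector and $w_e$ its current weight. Define
$$A=L^{1/2}\Phi^TL_M^+\Phi L^{1/2},\qquad
\zeta_e=\sqrt{w_e}\,L^{1/2}\Phi^TL_M^+\chi_e,\qquad
\tau_e=w_e\chi_e^TL_M^+\chi_e\in(0,1].$$
Then
$$R_M(u,v)=(x_u-x_v)^TA(x_u-x_v),\qquad\sum_e\zeta_e\zeta_e^T=A,\tag{5}$$
and $A=I$ when $M=G$.

By the Sherman–Morrison formula, multiplying $w_e$ by $1+\theta$ adds $\xi\,\zeta_e\zeta_e^T$ to $A$, where $\xi=-\theta/(1+\theta\tau_e)$. Contraction is the limit $\theta\to\infty$ and gives $\xi=-1/\tau_e$. Deletion, which is allowed when $\tau_e<1$, gives $\xi=1/(1-\tau_e)$ [LS18, Propositions 2.3 and 2.4]. Every value in between is attained by a reweighting, with the upper end read as $\infty$ when $\tau_e=1$.

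To *toss* the edge $e$ means to apply
$$\xi=\pm\frac1{\max\{\tau_e,1-\tau_e\}}$$
with a uniformly random sign. Thus $|\xi|\le2$ and $\mathbb E\xi=0$. The graph stays connected, and with probability at least $1/2$ the edge is deleted or contracted.

We now specify which edges may be tossed. For a subspace $T$, let
$$\lambda_T(e)=\max_{\alpha\in T}\frac{\langle\zeta_e,\alpha\rangle^2}{\alpha^TA\alpha},$$
where $0/0=0$. If $(\alpha_i)$ is a maximal $A$-orthonormal family in $T$, then $\lambda_T(e)=\sum_i\langle\zeta_e,\alpha_i\rangle^2$. So (5) gives $\sum_e\lambda_T(e)\le\dim T$. Put
$$W=\operatorname{span}\{x_z:z\in K\},\qquad C=\frac1n\sum_{u\notin S}\frac{y_{\pi u}y_{\pi u}^T}{\rho_u}.$$
Note that $U\subseteq W$, that $y_z\in W$ for $z\in K$, and that $\operatorname{tr}C\le1$.

Let $m_t$ be the number of edges at time $t$. An edge is *light* if
$$\lambda_U(e)\le\frac6{\delta m_t},\qquad\lambda_W(e)\le\frac{6|K|}{m_t},\qquad\zeta_e^TC\zeta_e\le\frac{6\operatorname{tr}(AC)}{m_t}.$$
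Each condition fails for at most $m_t/6$ edges, so at least half of the edges are light.

Fix a large absolute constant $C_0$, and set
$$\gamma=\frac1{C_0\log(2/\delta)},\qquad m=\frac1\gamma\Big(|K|+\frac1{\delta\varepsilon^2}\Big).$$
Start from $M=G$. While $m_t>m$, toss a uniformly random light edge.

The matrix $A$ evolves as a martingale. Let $\Delta$ be the final value of $A-I$. In expectation, at most two steps are taken at any given edge count. Hence the process is efficient, and summing over its steps,
$$\mathbb E\sum_tm_t^{-2}\le\sum_{k>m}\frac2{k^2}\le\frac3m.\tag{6}$$
Let $\mathcal T$ be the event that $\sum_tm_t^{-2}\le12/m$. It has probability at least $3/4$.

### 3.2 Bounding the Error

The first lemma handles error terms that involve the landmark space $U$.

**Lemma 3.2.** Fix $a\in U$ and $\alpha\in W$. The probability that $\mathcal T$ holds and $|a^T\Delta\alpha|>\varepsilon\|a\|\|\alpha\|$ is at most $\delta$.

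*Proof.* We may assume that $a$ and $\alpha$ are unit vectors. Consider the three martingales $a^TAa$, $\alpha^TA\alpha$ and $a^TA\alpha/\varepsilon$. Stop all three as soon as one has moved by more than $1$.

Before that time, $\beta^TA\beta\le2$ for $\beta\in\{a,\alpha\}$. The tossed edge $e$ is light, and is uniform among at least $m_t/2$ edges. Therefore
$$\langle\zeta_e,a\rangle^2\le\frac{12}{\delta m_t},\qquad
\langle\zeta_e,\beta\rangle^2\le\frac{12|K|}{m_t},\qquad
\mathbb E_e\langle\zeta_e,\beta\rangle^2\le\frac4{m_t}.$$

The increment of $\beta^TA\beta$ is $\xi\langle\zeta_e,\beta\rangle^2$. Its absolute value is at most $24|K|/m\le24\gamma$, and its conditional variance is at most $192|K|/m_t^2$.

The increment of the third martingale is $\xi\langle\zeta_e,a\rangle\langle\zeta_e,\alpha\rangle/\varepsilon$. Its absolute value is at most $\frac{24}m\sqrt{|K|/(\delta\varepsilon^2)}\le24\gamma$, and its conditional variance is at most $192/(\delta\varepsilon^2m_t^2)$.

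On $\mathcal T$, the conditional variances of each martingale thus sum to $O(\gamma)$. By Freedman's inequality, the probability that $\mathcal T$ holds and one of the three moves by more than $1$ is at most $6e^{-\Omega(1/\gamma)}$. This is at most $\delta$ when $C_0$ is large. $\square$

The second lemma handles the interaction between the two endpoints. It holds only for most pairs.

**Lemma 3.3.** With probability at least $5/8$, all but $\delta n^2$ ordered pairs satisfy $|y_{\pi u}^T\Delta y_{\pi v}|\le\varepsilon\sqrt{\rho_u\rho_v}$.

*Proof.* The quantity $\operatorname{tr}(AC)$ is a nonnegative martingale with initial value at most $1$. With probability at least $3/4$ it never exceeds $4$. Let $X$ be the martingale $C^{1/2}(A-I)C^{1/2}$, stopped when $\operatorname{tr}(AC)$ first exceeds $4$.

An increment of $X$ has Frobenius norm $|\xi|\,\zeta_e^TC\zeta_e\le48/m_t$. Martingale increments are orthogonal, so by (6) the final value satisfies $\mathbb E\|X\|_F^2\le3\cdot48^2/m\le\delta\varepsilon^2/8$ for large $C_0$. By Markov's inequality, with probability at least $3/4-1/8$,
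$$\frac1{n^2}\sum_{u,v\notin S}\frac{(y_{\pi u}^T\Delta y_{\pi v})^2}{\rho_u\rho_v}=\|C^{1/2}\Delta C^{1/2}\|_F^2\le\delta\varepsilon^2.$$
In that case at most $\delta n^2$ summands exceed $\varepsilon^2$. Pairs that meet $S$ satisfy the bound trivially, since $y_{\pi u}=0$ for $u\in S$. $\square$

*Proof of Proposition 3.1.* Set $b_z=-y_z^T\Delta y_z$. For a pair $(u,v)$, let
$$a=P(x_{\pi u}-x_{\pi v})\in U,\qquad\alpha=a+2(y_{\pi u}-y_{\pi v})\in W.$$
These vectors do not depend on the process, and $\|a\|\|\alpha\|\le2R(\pi u,\pi v)$. Expanding (5) gives
$$b_{\pi u}+R_M(\pi u,\pi v)+b_{\pi v}-R(\pi u,\pi v)=a^T\Delta\alpha-2y_{\pi u}^T\Delta y_{\pi v}.$$
By Lemma 3.2 and Markov's inequality, the probability that $\mathcal T$ holds and more than $16\delta n^2$ pairs have $|a^T\Delta\alpha|>\varepsilon\|a\|\|\alpha\|$ is at most $1/16$. Together with Lemma 3.3, the conclusion holds with probability at least $1-\frac14-\frac1{16}-\frac38=\frac5{16}$. The conclusion can be checked directly, so we repeat until it holds. $\square$

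### 3.3 Completing the Proof of Theorem 1.7

For part 1, apply Proposition 3.1 to the $K$ and $\pi$ of Section 2.3. Let $\varphi(u)$ be the image of $\pi u$ in $M$, and let $c_u=\ell_u+b_{\pi u}$. The pairs treated in Section 2.4 satisfy $R(\pi u,\pi v)\le\hat R(u,v)\le24R(u,v)$ and $\sqrt{\rho_u\rho_v}\le2R(u,v)$. So we obtain an $(O(\varepsilon),23\delta)$-approximation.

For part 2, apply the proposition with $K=V$ and $\pi$ the identity, and let $c_u=b_u$. Restricting to distant pairs gives a $(6\varepsilon,19\delta)$-approximation. To turn $M$ into a subgraph $H$, restore the contracted edges, of which there are at most $n-1$, and give them a common large weight. As this weight grows, $R_H$ converges to $R_M$.

In both parts, rescaling $\varepsilon$ and $\delta$ finishes the proof. $\square$

## 4 Lower Bounds

### 4.1 Proof of Theorem 1.8

We call $\pi(u)$ the *type* of $u$. The following observation holds for approximations of any metric $R$.

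**Claim 4.1.** Suppose $u$ and $u'$ have the same type. For every $v$ such that $(u,v)$ and $(u',v)$ are good, the difference $\psi(v)=R(u,v)-R(u',v)$ is within $2\varepsilon\max R$ of $c_u-c_{u'}$.

*Proof.* The two approximate values differ by exactly $c_u-c_{u'}$. $\square$

**The graph.** In the lattice $\mathbb Z^2$, the resistance between $0$ and $p\ne0$ is half the potential kernel, and hence equals $\frac1\pi\ln|p|+\kappa+O(|p|^{-2})$ for a constant $\kappa$ [LL10, Theorem 4.4.4]. Resistances in growing finite boxes converge to these values [LP16].

Let $k=\lfloor c_1/(\varepsilon\log(1/\varepsilon))\rfloor$ for a small constant $c_1$. By choosing $c_0$ small afterwards, we may assume that $k$ is large. Take the Schur complement of a sufficiently large box onto the points $kp$ with $p\in[k]^2$. This is a graph $Q$ on $[k]^2$ with
$$R_Q(p,q)=\tfrac1\pi\ln(k|p-q|)+\kappa+O(k^{-2})\qquad(p\ne q).\tag{7}$$

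Take $g=\lfloor10^{-4}/\delta\rfloor$ copies of $Q$. Join a corner $o$ of each copy to a new vertex by a unit edge, and eliminate the new vertex by a Schur complement. The resulting graph $G$ has $n=gk^2$ vertices. Within a copy, resistances are given by (7). Between copies, $R(u,v)=R_Q(u,o)+2+R_Q(o,v)$. All of them are $O(\log k)$.

**Counting types.** Call $u$ *useful* if its position lies in $[0.4k,0.6k]^2$ and at most $k^2/100$ pairs $(u,v)$ are bad. At least $0.03n$ vertices meet the first condition. At most $100\delta n^2/k^2\le0.01n$ fail the second. It therefore suffices to show that useful vertices have distinct types, for then $N\ge0.02gk^2$.

Suppose that useful vertices $u\ne u'$ share a type. By Claim 4.1, outside a set of at most $0.02k^2+2$ vertices, $\psi$ takes values in an interval of length $O(\varepsilon\log k)=O(c_1/k)$.

First suppose that $u$ and $u'$ lie in different copies, and put $\psi_0=R_Q(u,o)-R_Q(u',o)$. The triangle inequality gives $\psi\le\psi_0-2$ on the copy of $u$, and $\psi\ge\psi_0+2$ on the copy of $u'$. This is a contradiction.

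Now suppose that they lie in the same copy, at positions $p$ and $p'$. Let $\bar p$ be the midpoint, and let $\nu$ be the unit vector in the direction of $p'-p$. The two discs of radius $k/10$ centered at $\bar p\pm k\nu/5$ each contain at least $0.03k^2$ points of $[k]^2$. For $q\notin\{p,p'\}$ in the disc with the plus sign,
$$|q-p|^2-|q-p'|^2=2\langle p'-p,\,q-\bar p\rangle\ge k/5.$$
Since $|q-p|^2\le2k^2$, equation (7) gives $\psi(q)\ge\frac1{20\pi k}-O(k^{-2})$. Symmetrically, $\psi(q)\le-\frac1{20\pi k}+O(k^{-2})$ in the other disc. For small $c_1$ this is again a contradiction. $\square$

### 4.2 Proof of Theorem 1.9

We build a gadget in which even the resistances to a single root cannot be preserved by a sparse subgraph. Let $q=\lceil1/\varepsilon\rceil$ and $b=q^2$. The gadget consists of a root $o$, a set $V_1$ of $2b$ vertices, and a set $V_2$ of $b$ vertices. Each vertex of $V_1$ is joined to every vertex of $V_2$ with weight $1/(2b)$, and to $o$ with weight $q/(2b)$.

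Consider any connected spanning reweighted subgraph of the gadget. Let $\Gamma$ be the inverse of its Laplacian with the row and column of $o$ removed. Then $\Gamma$ is positive definite and entrywise nonnegative, and $\Gamma_{vv}$ is the resistance between $v$ and $o$. For $u\in V_1$ with weighted degree $d_u$, define
$$p_u(h)=\frac{w_{uh}}{d_u}\quad(h\in V_2),\qquad X_u=\sum_{h,h'\in V_2}p_u(h)p_u(h')\Gamma_{hh'}.$$
Row $u$ of the equations defining $\Gamma$ gives
$$\Gamma_{uh}=\sum_{h'}p_u(h')\Gamma_{h'h},\qquad\Gamma_{uu}=\frac1{d_u}+X_u.\tag{8}$$

In the gadget itself, symmetry gives $\Gamma_{hh'}=1/q+\mathbf 1[h=h']$. Hence $X_u\le1/q+1/b$, while $1/d_u=2/(1+1/q)$. The resistance to the root is thus $1\pm O(\varepsilon)$ on $V_2$ and $2\pm O(\varepsilon)$ on $V_1$.

**Lemma 4.2.** Let $0<\eta\le1/4$. Suppose that in a reweighted subgraph of the gadget, the resistance to the root is $1\pm\eta$ on all of $V_2$ and $2\pm\eta$ on all of $V_1$. Then the subgraph has $\Omega(b/\eta)$ edges.

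*Proof.* Row $h\in V_2$ of the equations defining $\Gamma$ gives $\sum_uw_{uh}(\Gamma_{hh}-\Gamma_{uh})=1$. Summing over $h$ and using (8),
$$b=\sum_{u\in V_1}\frac{\sum_hp_u(h)\Gamma_{hh}-X_u}{\Gamma_{uu}-X_u}.$$
Let $\sigma_u=\sum_hp_u(h)\le1$. Since $0\le X_u\le1+\eta$, the summand for $u$ is within $O(\eta)$ of
$$\frac{\sigma_u-X_u}{2-X_u}=\frac12-\frac{1-\sigma_u+X_u/2}{2-X_u}\le\frac12-\Big(\frac{1-\sigma_u}2+\frac{X_u}4\Big).$$
There are $2b$ summands, so
$$\sum_{u\in V_1}\Big(\frac{1-\sigma_u}2+\frac{X_u}4\Big)=O(\eta b).\tag{9}$$

Let $j_u\ge1$ be the number of edges at $u$. As $\Gamma$ is entrywise nonnegative,
$$X_u\ge(1-\eta)\sum_hp_u(h)^2\ge\frac{\sigma_u^2}{2j_u}.$$
Whether $\sigma_u\le1/2$ or $\sigma_u>1/2$, the term for $u$ in (9) is at least $1/(32j_u)$. Hence $\sum_u1/j_u=O(\eta b)$. By Cauchy–Schwarz, $\sum_uj_u\ge(2b)^2/O(\eta b)=\Omega(b/\eta)$. $\square$

To prove the theorem, let $G$ consist of $g\ge10$ gadgets sharing their root, so that $n=3bg+1$. Let $H$ be a reweighted subgraph for which $R_H$ is an $(\varepsilon,\delta)$-approximation with $\delta=c_0\varepsilon^2$.

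Call a vertex $u$ *typical* if at most $n/10$ pairs $(u,v)$ are bad. At most $10\delta n$ vertices are not typical, and this is at most $g/2$ when $c_0$ is small.

Let $u\ne o$ be typical. Each gadget has at most $n/10$ non-root vertices. So we can choose a typical $v$ in a second gadget with $(u,v)$ good, and then $v'$ in a third gadget with $(u,v')$ and $(v,v')$ good. The root separates these three vertices, so in both $G$ and $H$,
$$2R(u,o)=R(u,v)+R(u,v')-R(v,v').$$
It follows that $R_H(u,o)=R_G(u,o)\pm O(\varepsilon)$.

In at least $g/2$ gadgets, all non-root vertices are typical. Lemma 4.2 applies to each of these with $\eta=O(\varepsilon)$. Hence $H$ has $\Omega(gb/\varepsilon)=\Omega(n/\varepsilon)$ edges. $\square$

## A Appendix: Omitted Proofs

### A.1 Proof of Lemma 2.1

Let $r_u$ be the least radius for which the closed ball $B_u=\{v:R(u,v)\le r_u\}$ contains at least $\delta n$ vertices. Scan the vertices in nondecreasing order of $r_u$. Put $u$ in $S$ if $B_u$ is disjoint from the balls chosen so far. The chosen balls are disjoint, so $|S|\le1/\delta$.

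Every $B_u$ meets some $B_s$ with $s\in S$ and $r_s\le r_u$, and then $R(u,s)\le2r_u$. Fewer than $\delta n$ vertices $v$ have $R(u,v)<r_u$. $\square$

### A.2 Squared Euclidean Metrics Need Not Have a Small Core

**Proposition A.1.** There is a constant $c_2>0$ such that the following holds for all sufficiently small $\varepsilon$ and $d=\lfloor c_2/\varepsilon^2\rfloor$. Every $(\varepsilon,1/100)$-approximation of the Hamming metric on $\{0,1\}^d$ of the form $c_u+D(\pi(u),\pi(v))+c_v$ uses $2^{\Omega(1/\varepsilon^2)}$ types.

*Proof.* Let $n=2^d$. At least $0.9n$ points $u$ are typical, meaning that at most $n/10$ pairs $(u,v)$ are bad.

Suppose two typical points of the same type differ in at least $d/4$ coordinates. By Claim 4.1, $\psi(v)$ lies in a fixed interval of length $4\varepsilon d$ for at least $0.8n-2$ points $v$. For uniformly random $v$, however, $\psi(v)$ is a sum of at least $d/4$ independent signs. It lies in such an interval with probability $O(\varepsilon\sqrt d+1/\sqrt d)<1/2$, a contradiction.

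The typical points of each type therefore lie in a Hamming ball of radius $d/4$. By Hoeffding's inequality, such a ball contains at most $e^{-d/8}n$ points. Hence there are at least $0.9e^{d/8}$ types. $\square$
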